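# Bi-Lipschitz Graph Neural Networks Need Nearly Quadratic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The FSW-GNN of Sverdlov, Davidson, Dym and Amir embeds graphs with at most $N$ vertices into Euclidean space. With $N$ message-passing iterations, the embedding is bi-Lipschitz for the Tree Mover's Distance (TMD). Its distortion was not estimated, and it was left open whether the distortion grows with depth. We prove a lower bound that holds for every architecture. For scalar features in $[1,2]$ and depth $T\ge(\log N)^{14}$, every embedding into a Hilbert space or into $L_1$ has distortion at least $N^{1-o(1)}\min(T,N)$. At the depth used in the FSW-GNN theorem this is $N^{2-o(1)}$. The examples use at most $N$ feature values, and for such feature sets the exponent $2$ is optimal. The same lower bound holds for node embeddings.

## 1 Introduction

The most expressive Message Passing Neural Networks (MPNNs) separate exactly the graphs that the Weisfeiler–Leman (WL) test separates [16, 17]. Separation alone says nothing about how far apart the outputs are. Sverdlov et al. [1] therefore constructed FSW-GNN, an MPNN whose output distances are bounded above and below by constant multiples of the Tree Mover's Distance [2].

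The strength of this guarantee depends on the ratio of the two constants, called the *distortion*. The proof in [1] compares piecewise-linear functions with a common zero set, and does not estimate this ratio. The authors ask for such estimates, and note that they cannot exclude growth with the number of iterations. One might hope that better parameters, more width or another aggregation function would make the distortion small.

We show that at the depth used in [1], every embedding has distortion $N^{2-o(1)}$ or more. Over a set of $N$ feature values there are $2^{O(N^2)}$ graphs, and by Bourgain's theorem [6] *any* metric on that many points has Euclidean distortion $O(N^2)$. Thus deep TMD is almost as far from Euclidean as a metric on these graphs can be. At smaller depths our lower bound is proportional to the depth.

### 1.1 Related Works

**Bi-Lipschitz MPNNs.** Chuang and Jegelka [2] proved upper Lipschitz bounds with respect to TMD. Davidson and Dym [3] obtained two-sided bounds in expectation over the parameters, and [1] obtained them for almost every fixed choice of parameters. The negative results of [3] concern particular architectures, whereas ours concern the metric itself.

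**Distortion lower bounds.** Dym et al. [4] proved that sorting-based embeddings of $n$-point multisets have distortion $\Omega(\sqrt n)$. Blum-Smith et al. [5] showed that the Euclidean distortion of weighted graphs modulo relabeling is unbounded. A classical way to obtain a polynomial bound is to find a Hamming cube in the space and apply Enflo's inequality [7]. Among $2^{O(N^2)}$ graphs this cannot give more than order $N$, and it gives nothing for $L_1$. Bourgain's bound is attained by expanders [8]. We know of no published superlinear lower bound for TMD with scalar features.

**Fourier methods and codes.** Khot and Naor [9] used Fourier analysis to show that quotients of the cube by codes embed poorly into $L_1$. A recent lower bound for edit distance [10] amplifies this kind of argument along a tree. Our Lemma 3.4 follows these ideas, using the concatenated polynomial codes of Aharonov and Ben-Or [11]. Our main work is to reproduce the relevant distances of such a quotient, with $N^{2-o(1)}$ coordinates, on only $N$ vertices.

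**Other ingredients.** We represent linear constraints by gadgets in the style of Cai, Fürer and Immerman [12]. Our delay lines are chains of geometric waiting times, as in the gamma memory of [13]. Random rounding produces nearly orthogonal sign matrices in [14]. We combine it with a recursion to obtain exact orthogonality.

## 2 Problem Setting

**Vertex-featured graphs.** For $\Omega\subseteq[1,2]$, let $\mathcal G_{\le N}(\Omega)$ be the set of simple undirected graphs with at most $N$ vertices and a feature $x_v\in\Omega$ at each vertex. The interval $[1,2]$ is compact and avoids zero, so the theorems of [1] apply to it.

**Tree Mover's Distance.** We use the definition in [1]. The depth-$T$ computation tree of $v$ has one node for each walk from $v$ with at most $T-1$ steps. A node carries the feature of the walk's last vertex, and its children are the one-step extensions of the walk. The Tree Distance is given by
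$$\mathrm{TD}^1(u,v)=|x_u-x_v|,\qquad \mathrm{TD}^{T+1}(u,v)=|x_u-x_v|+W_{\mathrm{TD}^T}(\mathcal N_u,\mathcal N_v).$$
Here $W$ is the least total cost of a perfect matching between the two neighborhoods, after padding with blank trees. Matching a tree to a blank costs the sum of its features. For graphs, $\mathrm{TMD}^T(G,G')=W_{\mathrm{TD}^T}(V,V')$.

**Distortion.** The distortion of a map $E$ from a pseudometric space $(\mathcal X,\rho)$ to a normed space is the infimum of $c_2/c_1$ over all $c_1,c_2>0$ such that
$$c_1\,\rho(x,y)\le\|E(x)-E(y)\|\le c_2\,\rho(x,y)\qquad\text{for all }x,y\in\mathcal X.$$
It is infinite if no such constants exist.

**Conventions.** Throughout, $N$ is sufficiently large. The letter $C$ denotes an absolute constant whose value may change. Matrix norms are operator norms.

## 3 Main Contributions

We first state the lower bounds, then reduce them to the construction of a family of graphs.

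**Theorem 3.1.** *For every $T\ge(\log N)^{14}$ there is a set $\Omega\subset[1,2]$ of at most $N$ dyadic rationals, each with $O(T\log N)$ bits, with the following property. Every map from $\mathcal G_{\le N}(\Omega)$ to a Hilbert space or to $L_1$ has distortion at least*
$$N^{1-C/\log\log N}\cdot\min(T,N)$$
*with respect to $\mathrm{TMD}^T$. In particular, this bound holds on $\mathcal G_{\le N}([1,2])$.*

At full depth the exponent cannot be increased.

**Corollary 3.2.** *Let $T\ge N$. Let $D$ be the supremum, over all $\Omega\subset[1,2]$ with $|\Omega|\le2^N$, of the least Euclidean distortion of $(\mathcal G_{\le N}(\Omega),\mathrm{TMD}^T)$. Then*
$$N^{2-C/\log\log N}\le D\le CN^2.$$

The lower bound is Theorem 3.1. The upper bound holds because there are $2^{O(N^2)}$ graphs, and every $n$-point metric space embeds into Euclidean space with distortion $O(\log n)$ [6].

The node-level theorem of [1] has the same limitation.

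**Theorem 3.3.** *The bound of Theorem 3.1 also holds, with respect to $\mathrm{TD}^T$, for every map defined on pairs $(G,v)$ with $G\in\mathcal G_{\le N}(\Omega)$ and $v$ a vertex of $G$.*

**A concatenated code.** Fix a prime $p$ with $(\log N)^{2/3}\le p\le2(\log N)^{2/3}$, and put
$$r=\lfloor p/4\rfloor,\qquad H=\Big\lfloor\frac{\log N}{\log(200p)}\Big\rfloor=\Theta\Big(\frac{\log N}{\log\log N}\Big).$$
Let $\mathcal P$ be the set of polynomials over $\mathbb F_p$ of degree at most $r$. For $f\in\mathcal P$, let $\operatorname{lc}f$ be the coefficient of $x^r$, which may be zero.

We define linear codes $\mathcal C_j\subseteq\mathbb F_p^{p^j}$ and surjective linear maps $\operatorname{val}:\mathcal C_j\to\mathbb F_p$. Set $\mathcal C_0=\mathbb F_p$ and $\operatorname{val}z=z$. A word $z=(z_x)_{x\in\mathbb F_p}$ belongs to $\mathcal C_j$ if every $z_x$ belongs to $\mathcal C_{j-1}$ and there is $F\in\mathcal P$ with $\operatorname{val}z_x=F(x)$ for all $x$. In that case $\operatorname{val}z=\operatorname{lc}F$.

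Given $J\ge1$, fix a word $z^*=(z^*_x)_x$ with $z_x^*\in\mathcal C_{J-1}$ and $\operatorname{val}z^*_x=x^{r+1}$. It does not belong to $\mathcal C_J$.

**Lemma 3.4.** (Proof in Appendix B.1) *Let $\Phi$ map $\mathbb F_p^{p^J}$ to a Hilbert space or to $L_1$. Put $V(z)=\mathbb E_X\|\Phi(X+z)-\Phi(X)\|$, with $X$ uniform. Suppose that $V(z)\le M$ whenever $z\in\mathcal C_J$ or $z$ has one nonzero coordinate. Then $V(z^*)\le4^{J+1}M$.*

**Graphs that realize the code.** Under TMD, the ratio $4^{J+1}$ can be replaced by almost $p^J$.

**Theorem 3.5.** (Construction in Appendix A, proof in Appendices B.3–B.5) *Let $T\ge(\log N)^{14}$. There are an integer $J\le2H$ with $p^J\ge N\min(T,N)e^{-CH}$, a number $\Lambda>0$, and graphs $G(X)\in\mathcal G_{\le N}([1,2])$ indexed by $X\in\mathbb F_p^{p^J}$, such that for every $X$:*

1. *$\mathrm{TMD}^T(G(X),G(X+z))\le13\Lambda p^{-J}$ if $z\in\mathcal C_J$ or $z$ has one nonzero coordinate;*
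2. *$\mathrm{TMD}^T(G(X),G(X+z^*))\ge\Lambda e^{-CH}$.*

*The graphs share their vertex set and their features, which are dyadic rationals with $O(T\log N)$ bits. With another value of $\Lambda$, both inequalities also hold for $\mathrm{TD}^T$ between the two copies of a fixed vertex.*

*Proof of Theorems 3.1 and 3.3.* Let $\Omega$ be the set of features in Theorem 3.5, and let $E$ have constants $c_1,c_2$. Lemma 3.4, applied to $\Phi(X)=E(G(X))$, gives
$$c_1\Lambda e^{-CH}\le4^{J+1}\cdot13\,c_2\Lambda p^{-J}.$$
Hence $c_2/c_1\ge N\min(T,N)e^{-CH}$, after enlarging $C$. The node-level proof is identical. ∎

**The idea of the construction.** The word $X$ has roughly $N\min(T,N)$ coordinates, so we cannot give a vertex to each coordinate or to each constraint of the code. Instead we reuse the same vertices at different heights of the computation tree.

We view $X$ as a matrix and store it in a dense bipartite graph. Long paths with rapidly increasing feature perturbations act as clocks. At any given height, they make at most one row of $X$ matter. A tree of gadgets imposes the constraints within that row. Delay lines then bring different rows to a common height, where further gadgets impose the constraints between rows. One gadget works at many heights because $F(x)\mapsto F(x+\sigma)$ preserves both $\mathcal P$ and $\operatorname{lc}$.

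Since the edges are undirected, a walk can cross the bipartite graph several times and so compare two rows. Such walks would destroy part 1 of Theorem 3.5. Their effect cancels exactly when the stored rows are orthogonal, which the next lemma lets us arrange for arbitrary $X$.

**Lemma 3.6.** (Proof in Appendix B.2) *There is an absolute constant $C_0$ with the following property. Let $B$ be a power of two and let $R\ge C_0\log^2(2B)$. There are $n\le CBR^{4/3}\log(2B)$ and a set $\Sigma\subseteq[B]\times[n]$ such that, for every symmetric $B\times B$ matrix $A$ with even integer entries and $\|A\|\le RB$, some matrix $Y$ with entries $\pm1$ on $\Sigma$ and $0$ elsewhere makes $A+YY^\top$ diagonal.*

The support $\Sigma$ does not depend on $A$. This matters because our gadgets count nonzero entries, so the added columns carry no information that the gadgets can read.

## 4 Depth and Long-Range Propagation

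At depth one, padding the features with zeros and sorting them embeds TMD isometrically into $\ell_1^N$. The Euclidean distortion is then at most $\sqrt N$. At depth $N$, both distortions are at least $N^{2-o(1)}$. Growth with depth is therefore unavoidable.

The argument uses no property of the embedding. It covers arbitrary width, nonlinear updates, rewiring and graph transformers. It also covers bounds in mean square over random parameters, as in [3], since a random embedding with finite second moments is a single map into a Hilbert space.

In [1], preservation of Tree Distances is proposed as a way to prevent oversmoothing and oversquashing. Theorem 3.3 limits what this approach can guarantee in the worst case. If a node embedding is 1-Lipschitz for $\mathrm{TD}^N$, it shrinks some Tree Distance by a factor of at least $N^{2-o(1)}$. This is compatible with the good performance reported in [1] on particular long-range tasks.

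## 5 Conclusion

We showed that no embedding can improve the TMD guarantee of FSW-GNN to distortion $N^{2-\varepsilon}$ for a fixed $\varepsilon>0$. For feature sets of size up to $2^N$, the exponent $2$ is sharp.

The result is asymptotic, and it uses features that are exponentially close to one another. It does not settle the case of featureless graphs or of fixed precision. We also do not treat the doubly stochastic metric of [1], and we do not claim that our bound is sharp at intermediate depths.

## A Construction of the Graphs

### A.1 Parameters

Put
$$g=p^2,\qquad k=p^4,\qquad\lambda=(100p)^H,\qquad L_j=p^{10}(100p)^{j-1}.$$
Let $h$ be the largest integer with $h\le H-14$ and $p^{10}L_h\le T$, and let $J=h+H$. Since $T\ge p^{20}$, we have $h\ge1$. Also $p^H\ge Ne^{-CH}$, and the maximality of $h$ gives $p^h\ge\min(T,N)e^{-CH}$. So $J$ is as required. We will use
$$H\le\log N\le p^{3/2},\qquad p^p\le2^H,\qquad L_{h+1}\le\min(\lambda/p^4,\;T/p^8).$$
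In particular, $e^{-p^2/C}=N^{-\omega(1)}$.

Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Index the coordinates of $X$ by a *row* $t=(t_h,\dots,t_1)\in\mathbb F_p^h$ followed by a *position* $\alpha\in\mathbb F_p^H$. The recursion defining $\mathcal C_J$ splits these digits from left to right. Define the integers
$$\langle t\rangle=\sum_{j=1}^ht_jL_j<L_{h+1},\qquad d_{j,i}=\Big\lfloor\frac{k\lambda}{(2p-i)L_j}\Big\rfloor\quad(1\le j\le h,\ 0\le i<p).$$
Distinct rows have distinct values of $\langle t\rangle$. Moreover,
$$k\le d_{j,i}\le\lambda p^{-7},\qquad\lambda/d_{j,i}\le3L_j/p^3.\tag{1}$$

### A.2 The stored matrix

Give each string $\alpha$ over $\mathbb F_p$ a *tag* in $\mathbb F_p^2$. The empty string has tag $(0,0)$. If $\alpha$ has tag $(y,y')$, then $\alpha x$ has tag $(x,yx+y')$. Fix a bijection $\iota:\mathbb F_p^3\to\{1,\dots,p^3\}$.

An *input* is a pair $(\alpha,s)\in\mathbb F_p^H\times\mathbb F_p$. Take a set of columns in which each input owns $2p^4+1$ columns.

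**Lemma A.1.** (Proof in Appendix B.2) *For every $X$ there is a matrix $Y=Y(X)$ with rows indexed by $t$, these columns, and entries in $\{0,\pm1\}$, whose rows are pairwise orthogonal. In row $t$, the number of nonzero entries in the columns owned by $(\alpha,s)$ is*
$$2p\,\iota(\operatorname{tag}\alpha,\;s-X_{t\alpha})+o_{t\alpha},\tag{2}$$
*where $o_{t\alpha}\in\{0,1\}$ depends on neither $X$ nor $s$.*

Summing (2) over $s$ and $\alpha$ shows that the number of nonzero entries in row $t$ does not depend on $X$.

### A.3 Vertices and edges

The graph $G(X)$ consists of layers $0,1,2,\dots$, listed here from top to bottom. Every edge lies within a layer or joins consecutive layers.

**Layer 0** is a $\lambda$-regular circulant graph on $\mathbb Z_{2\lambda}$.

**Levels.** Next come link $h$, level $h$, link $h-1$, and so on down to level $1$ and link $0$.

A *link* has $g+1$ layers, each a copy of $\mathbb F_p\times\mathbb Z_{2\lambda}$, joined by identity matchings. A vertex $\nu$ of layer 0 is adjacent to every $(s,\nu)$ in the first layer of link $h$.

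Level $j$ begins with a *check layer* $\mathcal P\times\mathbb Z_{2\lambda}$. It continues with $2k$ layers that are alternately *registers* and *buffers*. Their vertices are triples $(i,s,\nu)\in\mathbb F_p\times\mathbb F_p\times\mathbb Z_{2\lambda}$. We call $i$ the *line*, and here and in the links we call $s$ the *symbol*. The edges are as follows.

- A check vertex $(f,\nu)$ is adjacent to $(\operatorname{lc}f,\nu)$ in the last layer of link $j$, and to $(i,f(i),\nu)$ in the first register for every $i$.
- In a register, each set $\{(i,s)\}\times\mathbb Z_{2\lambda}$ carries a circulant graph of degree $\lambda-d_{j,i}$.
- A register vertex $(i,s,\nu)$ is adjacent to $(i,s,\nu+1),\dots,(i,s,\nu+d_{j,i})$ in the next buffer.
- A buffer vertex $(i,s,\nu)$ is adjacent to its copy in the next register. In the last buffer it is adjacent instead to $(s,\nu)$ in the first layer of link $j-1$.

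**The row tree.** The next $2H+1$ layers alternate between *symbol vertices* $(\alpha,s)$ and *polynomial vertices* $(\alpha,f)$, in order of increasing length of the string $\alpha$. Here $s\in\mathbb F_p$ and $|\alpha|\le H$ for the former, and $f\in\mathcal P$ and $|\alpha|<H$ for the latter. The vertex $(\alpha,f)$ is adjacent to $(\alpha,\operatorname{lc}f)$ and to $(\alpha x,f(x))$ for every $x$. The vertex $(\varnothing,s)$ is adjacent to every $(s,\nu)$ in the last layer of link 0. The last layer of the row tree consists of the inputs.

**Stems.** For each column $\kappa$ and signs $\epsilon,\zeta'\in\{\pm1\}$ there is a path through the next $g+1$ layers, called a *stem*. Its first vertex is adjacent to the owner of $\kappa$. Its last vertex is called a *cell*. The *$t$-value* of every vertex on this stem is $\epsilon Y_{t\kappa}$.

**Ports.** The next layer consists of the *ports* $(t,b,\zeta)$, where $t$ is a row, $b\in\{\pm1\}^h$ and $\zeta\in\{\pm1\}$. The cell $(\kappa,\epsilon,\zeta')$ is adjacent to $(t,b,\zeta)$ exactly when
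$$\epsilon Y_{t\kappa}=\textstyle\prod_jb_j,\qquad\text{or}\qquad Y_{t\kappa}=0\ \text{ and }\ \zeta=\zeta'.$$
These are the only edges that depend on $X$.

**Clocks.** For each $j\in[h]$, $i\in\mathbb F_p$ and $\beta\in\{\pm1\}$ there is a path $(j,i,\beta)$, called a *clock*, through the remaining layers $\ell^*,\dots,\ell^*+L_{h+1}$. Its first vertex is adjacent to all ports with $t_j=i$ and $b_j=\beta$.

We have $\ell^*=O(hk+H)\le p^6$. Each layer above the clocks has at most $2\lambda p^{r+1}$ vertices, and the clocks have at most $2hp\lambda$ vertices in all. The total is at most $\lambda p^p\le(200p)^H\le N$.

### A.4 Colors and features

The *color* of a vertex records its layer. It also records the line in registers and buffers, the row $t$ for ports, and the pair $(j,i)$ for clocks.

Every vertex of color $c$ has the same number $q(c,c')$ of neighbors of color $c'$, and this number does not depend on $X$. This is immediate except between cells and ports. There, each cell has $2^h$ neighbors among the ports of each row, and each port is adjacent to two of the four cells of each column.

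Define an *amplitude* $a(v)$ as follows. For each $t$, $j$ and $\beta$, the vertex of clock $(j,t_j,\beta)$ in layer $\ell^*+\langle t\rangle$ has amplitude $\beta\lambda^{\langle t\rangle}$. All other amplitudes are zero. We call $\ell^*+\langle t\rangle$ the *pulse layer* of $t$.

Assign to the colors distinct multiples of $2^{-\lceil\log_2(N+1)\rceil}$ in $(1,2)$. The feature of $v$ is the number assigned to its color plus $\eta\,a(v)$, where $\eta=2^{-3T\lceil\log_2N\rceil}$. Since $\eta|a(v)|\le N^{-2T}$, all features lie in $[1,2]$.

## B Proofs

### B.1 The inequality for the code

*Proof of Lemma 3.4.* We first claim that a linear functional $\xi$ on $\mathbb F_p^{p^j}$ that restricts to a nonzero multiple of $\operatorname{val}$ on $\mathcal C_j$ has at least $(r+1)^j$ nonzero coefficients. This is clear for $j=0$.

For $j\ge1$, write $\xi=(\xi_x)_x$. Placing a codeword of value zero in block $x$, with zeros elsewhere, gives a codeword of value zero. Hence $\xi_x=m_x\operatorname{val}$ on $\mathcal C_{j-1}$ for some $m_x\in\mathbb F_p$. The functional $f\mapsto\sum_xm_xf(x)$ is then a nonzero multiple of $\operatorname{lc}$ on $\mathcal P$. If at most $r$ of the $m_x$ were nonzero, a monic polynomial of degree $r$ vanishing at those points would give a contradiction. The claim follows by induction.

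Now suppose that $\xi$ vanishes on $\mathcal C_J$ and $\xi(z^*)\ne0$. Again $\xi_x=m_x\operatorname{val}$ on $\mathcal C_{J-1}$. Some $m_x$ is nonzero, while $\sum_xm_xf(x)=0$ for all $f\in\mathcal P$. By interpolation, more than $r+1$ of the $m_x$ are nonzero. So the number $|\xi|$ of nonzero coefficients is at least $(r+1)^J\ge4^{-J}p^J$.

Finite subsets of a Hilbert space embed isometrically into $L_1$, and every $L_1$ metric is the square of a Hilbert metric. We may therefore write $\|\Phi(X)-\Phi(X')\|=\|\Psi(X)-\Psi(X')\|^2$ with $\Psi$ Hilbert-valued. Parseval's identity gives
$$V(z)=\sum_\xi\big|1-e^{2\pi\mathrm i\,\xi(z)/p}\big|^2\,\|\hat\Psi(\xi)\|^2.$$
Average this over $z\in\mathcal C_J$. Separately, average it over words with a uniform value in one uniform coordinate and zeros elsewhere. This gives
$$2\sum_{\xi\notin\mathcal C_J^\perp}\|\hat\Psi(\xi)\|^2\le M,\qquad2\sum_\xi\frac{|\xi|}{p^J}\|\hat\Psi(\xi)\|^2\le M.$$
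Every $\xi$ with $\xi(z^*)\ne0$ either appears in the first sum or has $|\xi|/p^J\ge4^{-J}$. Thus $V(z^*)\le2M+2\cdot4^JM\le4^{J+1}M$. ∎

### B.2 Orthogonal completion

Write $\operatorname{off}A$ for $A$ with its diagonal set to zero, so that $\|\operatorname{off}A\|\le2\|A\|$.

We use a standard estimate. Let $Y$ be a $B\times n$ random matrix with $n\ge B$, independent entries, mean $M$, and all entries of $Y-M$ in $[-2,2]$. Then
$$\mathbb E\|\operatorname{off}(YY^\top-MM^\top)\|\le C\sqrt B\,(\sqrt n+\|M\|),\qquad\mathbb E\|Y-M\|^2\le Cn.\tag{3}$$
Indeed, for a unit vector $u$ the coordinates $y_j$ of $(Y-M)^\top u$ are independent and $O(1)$-subgaussian, and
$$u^\top(YY^\top-\mathbb EYY^\top)u=\sum_j(y_j^2-\mathbb Ey_j^2)+2\sum_j(M^\top u)_jy_j.$$
By the inequalities of Bernstein and Hoeffding, its absolute value exceeds $C(\sqrt{nx}+x+\|M\|\sqrt x)$ with probability at most $4e^{-x}$. A union bound over a $1/4$-net of size $9^B$ bounds the operator norm [15, Chapters 2 and 4]. The first estimate follows because $\mathbb EYY^\top-MM^\top$ is diagonal. The same argument applied to $Y-M$ gives the second.

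*Proof of Lemma 3.6.* We use induction on $B$, with $R$ fixed. For $B=1$ no columns are needed. For $B\ge2$ we append columns in two steps. Let $\mathsf H_n$ be the Sylvester Hadamard matrix of order $n$.

**Step 1: reducing the norm.** Let $K$ be the least even integer with $K\ge R^{4/3}$. Each row of $A$ has length at most $RB$. By Hoeffding's inequality there is a diagonal sign matrix $D$ such that, with $U=D\mathsf H_B$, all entries of $AU/B$ have absolute value at most $CR\sqrt{\log(2B)}\le K/2$. Hence
$$M=\frac U2-\frac{AU}{KB}$$
has entries in $[-1,1]$. It satisfies $\|M\|\le2\sqrt B$ and
$$KMM^\top=\frac{KB}4I-A+\frac{A^2}{KB}.$$
Let $Y_1$ be a $B\times KB$ matrix of independent signs whose mean is $K$ copies of $M$ side by side. By (3), for some outcome the matrix $A'=\operatorname{off}(A+Y_1Y_1^\top)$ satisfies
$$\|A'\|\le2R^2B/K+C\sqrt K\,B\le R'B,\qquad\text{where }R'=CR^{2/3}.$$
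Its entries are even because $KB$ is even.

**Step 2: canceling one block exactly.** Write $B/2=2^m$ and split $A'$ into four square blocks. For $0\le j\le m$, let $U_j=D'(I\otimes\mathsf H_{2^j})$ be of order $2^m$, with $D'$ a diagonal sign matrix. Then $U_jU_j^\top=2^jI$. For $j\ge1$, the matrix $2^{1-j}U_j^\top U_{j-1}=I\otimes\mathsf H_2\otimes I$ has norm $\sqrt2$, and each of its columns has two nonzero entries, both $\pm1$.

Start from $Q_m=-A'_{21}$. For $j=m,\dots,0$, put $M_j=2^{-j}Q_jU_j$. Obtain $Z_j$ by rounding each entry of $M_j$ to a neighboring even integer, independently and without bias. Set
$$Q_{j-1}=Q_j-Z_jU_j^\top=(M_j-Z_j)U_j^\top.$$
Every $Q_j$ has even entries. Since $U_0=D'$, we get $Z_0=M_0$, and therefore $\sum_jZ_jU_j^\top=-A'_{21}$.

As in Step 1, choose $D'$ so that the entries of $M_m$ are bounded in absolute value by a fixed even integer $K_m$ with $R'\le K_m\le CR'\sqrt{\log(2B)}$. Note that $\|M_m\|\le R'\sqrt{2B}$. For $j<m$ we have $M_j=(M_{j+1}-Z_{j+1})(I\otimes\mathsf H_2\otimes I)$. Its entries are bounded by $K_j=4$, and $\mathbb E\|M_j\|^2\le CB$ by (3).

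Write each entry of $Z_j$ as a sum of $K_j$ signs, placed in a uniformly random order independently of the other entries. This expresses $Z_j$ as a sum of $K_j$ sign matrices $W$. Given $M_j$, each $W$ has independent entries and mean $M_j/K_j$, so $\mathbb E\|W\|^2\le CB$.

For every $j$ and every such $W$, append the columns $\begin{pmatrix}U_j\\W\end{pmatrix}$. They cancel the off-diagonal blocks of $A'$. They add a diagonal matrix to the first diagonal block, and $\sum WW^\top$ to the second. The entries remain even because each $K_j$ is even. For some outcome, both diagonal blocks, with their diagonals removed, have norm at most
$$CB(K_m+m)\le RB/2,$$
provided $C_0$ is large enough.

Apply the induction hypothesis to the two blocks, using separate columns for each. All supports are independent of $A$. The two steps use at most $CR^{4/3}B$ columns, so the recursion gives the stated total. ∎

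*Proof of Lemma A.1.* Form a matrix $\tilde Y$ with $p^3$ columns for each input $(\alpha,s)$. In row $t$, fill the first $\iota(\operatorname{tag}\alpha,s-X_{t\alpha})$ of these with independent uniform signs, and the rest with zeros. Add zero rows until the number of rows is a power of two $B<2p^h$.

By (3), for some outcome $A=2\operatorname{off}(\tilde Y\tilde Y^\top)$ has norm at most $RB$, where $R=C\sqrt{p^{H+4}/B}\ge p^9$ does not depend on $X$. Lemma 3.6 gives a matrix $Y'$, with support independent of $X$, such that $2\tilde Y\tilde Y^\top+Y'Y'^\top$ is diagonal. Since $h\le H-14$, its number of columns is at most
$$CB^{1/3}p^{2(H+4)/3}p^{3/2}\le Cp^{H-1/2}\le p^H.$$
Pad $Y'$ with zero columns and index its columns by the positions $\alpha$. Give the input $(\alpha,s)$ one copy of column $\alpha$ of $Y'$, and $2p$ copies of each of its columns in $\tilde Y$. The resulting Gram matrix is $p(2\tilde Y\tilde Y^\top+Y'Y'^\top)$, which is diagonal. Finally, delete the added rows. ∎

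### B.3 Couplings and walk weights

We treat both versions of Theorem 3.5 together. Let the *root set* be the whole vertex set for TMD, and layer 0 for TD. Consider the walks that start in the root set and have $n\le T-1$ steps. Such a walk has *height* $T-n$.

A *coupling* is a bijection between these walks in $G(X)$ and in $G(X')$ that preserves lengths, prefixes and colors. Its *cost* is the sum, over matched pairs, of the absolute difference of their final amplitudes. Let $\Delta(X,X')$ be the least cost. Couplings exist because the numbers $q(c,c')$ do not depend on $X$.

**Lemma B.1.** *For the first root set, $\mathrm{TMD}^T(G(X),G(X'))=\eta\Delta(X,X')$. For the second, the distance $\mathrm{TD}^T$ between a layer-0 vertex of $G(X)$ and one of $G(X')$ is $\eta\Delta(X,X')/(2\lambda)$.*

*Proof.* Unrolling the recursion expresses the matching distance between the root sets as a minimum over prefix-preserving partial matchings of walks. A matched pair pays its difference in features, and an unmatched walk pays its feature. A coupling pays $\eta$ times its cost, and this payment is at most $2N^T\cdot2N^{-2T}$. Any other matching leaves a walk unmatched or matches different colors, so it pays at least $1/(4N)$. Hence the minimum is attained by a coupling.

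For the second statement, translation of $\mathbb Z_{2\lambda}$ is a feature-preserving automorphism. So the $2\lambda$ vertices of layer 0 have isomorphic computation trees. ∎

**Weights.** Each step of a walk goes *up*, goes *down*, or *stays* in its layer. Staying is possible only in layer 0 and in registers.

Put $\gamma_\ell=1$ if layer $\ell$ is a register. In any other layer except the last, all vertices have the same number of neighbors in the next layer, and we let $\gamma_\ell$ be this number divided by $\lambda$. Then $1/\lambda\le\gamma_\ell\le1$. Writing $\ell(c)$ for the layer of a color, set
$$\Gamma_\ell=\prod_{\ell'<\ell}\gamma_{\ell'},\qquad w(c,c')=\frac{q(c,c')}{\lambda}\cdot\frac{\Gamma_{\ell(c)}}{\Gamma_{\ell(c')}}.$$
For a color sequence $\omega=(c_0,\dots,c_n)$, let $w(\omega)$ be the product of the weights of its steps. The number of walks with colors $\omega$ from a given vertex of color $c_0$ is
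$$\lambda^n\,w(\omega)\,\Gamma_{\ell(c_n)}/\Gamma_{\ell(c_0)}.\tag{4}$$
From a register on line $i$ of level $j$, going down has weight $d_{j,i}/\lambda$ and staying has weight $1-d_{j,i}/\lambda$. From any other layer except the last, the down-steps have total weight 1. Also $\Gamma_{\ell^*+\langle t\rangle}\lambda^{\langle t\rangle}=\Gamma_{\ell^*}$.

Call a color sequence *free* if it avoids layer 0 except possibly at its start. Let $\operatorname{up}(\omega)$ be its number of up-steps.

**Lemma B.2.** *Fix a starting color. The sum of $2^{\operatorname{up}(\omega)}w(\omega)$ is at most $3$ over the free sequences of any given length. It is also at most $3$ over the free sequences of all lengths that end in a given non-register layer $\ell_1\ge1$.*

*Proof.* The step from layer 0 to layer 1 has weight 1, so we may assume that the start is in a layer $\ell\ge1$. Put $\theta(c)=d_{j,i}/\lambda$ for register colors and $\theta(c)=1$ otherwise. For $\ell\ge2$, let $u_\ell$ be the maximum, over colors $c$ in layer $\ell$, of the total weight of the up-steps from $c$ divided by $\theta(c)$. Put $u_1=0$.

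The total weight of the up-steps is $\gamma_{\ell-1}/\lambda$ times the number of neighbors in the layer above. This gives the following bounds.

| Layer $\ell$ | Bound on $u_\ell$ | Number of such layers |
|---|---|---|
| buffer | $p^{-7}$ | at most $p^6$ |
| register | $p^{r+1}/\lambda$ | at most $p^6$ |
| ports | $2p^{H+1}(2p^4+1)(2p)^h/\lambda^2\le50^{-2H}$ | 1 |
| any other $\ell\le\ell^*$ | $2/\lambda$ | at most $p^6$ |
| $\ell>\ell^*$ | $\lambda^{-2}$ | at most $\lambda$ |

Thus $\sum_\ell u_\ell\le1/6$, and
$$\psi_\ell=1+\mathbf 1[\ell\le\ell_1]+6\sum_{\ell'\ge\ell}u_{\ell'}$$
lies in $[1,3]$. Let $\hat w$ be $w$ with up-steps doubled and steps into layer 0 removed. For $c$ in layer $\ell\ge1$,
$$\sum_{c'}\hat w(c,c')\psi_{\ell(c')}\le(1-\theta(c))\psi_\ell+\theta(c)\psi_{\ell+1}+6u_\ell\theta(c)=\psi_\ell-\mathbf 1[\ell=\ell_1].$$
Iterating this inequality gives both statements. ∎

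**Waiting times.** The *skeleton* of a free sequence is obtained by deleting its staying steps. Fix a skeleton that ends outside the registers, and give the sequences with that skeleton probabilities proportional to $w$. A register visit lasting $n\ge1$ steps contributes the factor $(1-d_{j,i}/\lambda)^{n-1}$. So the durations of the visits are independent geometric variables with means $\lambda/d_{j,i}$. For a sum $S$ of $m$ such variables with means at most $\mu$, Bernstein's inequality [15, Theorem 2.8.1] gives
$$\Pr(|S-\mathbb ES|\ge x)\le2\exp\Big(-\frac1C\min\Big(\frac{x^2}{m\mu^2},\frac x\mu\Big)\Big).\tag{5}$$

**The scale.** Let $P(n)$ be the number of $n$-step walks from the root set that end in layer 0. It does not depend on $X$. Put $\Lambda_0=P(T-1)\Gamma_{\ell^*}$.

**Lemma B.3.** *We have $\Lambda_0\ge\lambda^{T-\ell^*}$. For $1\le\tau\le T$, the quantity $P(T-\tau)\lambda^{\tau-1}\Gamma_{\ell^*}$ is at most $\Lambda_0$. It is at least $\Lambda_0/2$ if $\tau\le L_{h+1}$.*

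*Proof.* We have $P(0)=2\lambda$ and $P(n+1)=\lambda P(n)+P_1(n)$, where $P_1(n)$ counts the walks that end in layer 1. This gives the first two assertions.

Split each walk counted by $P_1(n)$ at its last visit to layer 0. By (4), Lemma B.2 and $P(n-m)\lambda^m\le P(n)$, there are at most $3P(n)$ walks that have such a visit. Reversing the other walks and using the same two results shows that there are at most $2\lambda p\cdot3\lambda^n\le3pP(n)$ of them. Hence $P(n+1)\le(\lambda+6p)P(n)$. The last assertion follows because $(1+6p/\lambda)^{L_{h+1}}\le2$. ∎

By Lemma B.1, it remains to prove the two inequalities of Theorem 3.5 for $\Delta$, with $\Lambda_0$ in place of $\Lambda$.

For a prefix $\pi$ of the string $t\alpha$, let $z_\pi$ be the corresponding block of a word $z$. If $z_\pi$ is a codeword of length greater than one, let $F_\pi\in\mathcal P$ be its polynomial. Thus
$$F_\pi(x)=\operatorname{val}z_{\pi x},\qquad\operatorname{lc}F_\pi=\operatorname{val}z_\pi.$$
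For $\pi=(t_h,\dots,t_{j+1})$, write $\langle\pi\rangle=\sum_{j'>j}t_{j'}L_{j'}$. The *offset* of a pair of vertices, with symbols $s$ in the first graph and $s'$ in the second, is $s'-s$.

### B.4 Close pairs

Fix a row $t$. We define a *$t$-signature* on three kinds of vertices.

- A stem vertex has its $t$-value as signature.
- A port $(t',b,\zeta)$ has signature $(b_j)_{j:\,t'_j=t_j}$.
- A vertex of clock $(j,i,\beta)$ has signature $\beta$ if $i=t_j$, and the empty signature otherwise.

In the pulse layer of $t$, color and $t$-signature determine the amplitude.

**Lemma B.4.** *Let $u\in G(X)$ and $v\in G(X')$ be stem, port or clock vertices, other than first vertices of stems, with equal colors and $t$-signatures. Then some bijection between their neighbors preserves colors and $t$-signatures. For any two cells, whatever their signatures, such a bijection exists between their neighboring ports of each row $t'\ne t$.*

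*Proof.* Steps along stems and clocks preserve signatures. Between ports and clocks, the only condition is $b_j=\beta$. For a port of row $t'$, both signatures record this sign if $t'_j=t_j$, and neither does otherwise. It remains to consider the edges between cells and ports.

Take a cell. If $t'\ne t$, the signature of a port of row $t'$ omits at least one coordinate of $b$. So the cell's neighbors of row $t'$ have all possible signatures equally often. Among its neighbors of row $t$, each $b$ occurs once if the cell's $t$-value is 0. Otherwise, each $b$ whose product is that value occurs twice.

Take a port $(t',b,\zeta)$, and let $m_t$ be the number of nonzero entries in row $t$ of $Y$. Exactly $2m_t$ neighboring cells have nonzero $t$-value, and $m_t$ does not depend on $X$. The sum of the $t$-values of the neighboring cells is
$$2\prod_jb_j\cdot\sum_\kappa Y_{t'\kappa}Y_{t\kappa},$$
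since a column with $Y_{t'\kappa}=0$ contributes two opposite values. By orthogonality, this sum is $0$ if $t'\ne t$, and $2m_t\prod_jb_j$ if $t'=t$. So the color and signature of the port determine how many neighboring cells have each $t$-value. ∎

*Proof of Theorem 3.5, part 1.* Let $X'=X+z+e$, where $z\in\mathcal C_J$ and $e$ vanishes outside one coordinate $(t^\circ,\alpha^\circ)$.

**The coupling.** For each matched pair of walks and each color, we specify a bijection between their extensions of that color. The rules restart at every visit to layer 0. Where no rule applies, or a rule cannot be carried out, we use any bijection.

1. From layer 0 to layer 1, use the offset $\operatorname{val}z$.
2. Suppose the walk first enters the check layer of level $j$ at height $\tau$. Write the integer nearest to $\tau/L_j$ in base $100p$. Read its last digit as $2p+\sigma$, and its other digits as a prefix $\pi=(t_h,\dots,t_{j+1})$. At this and all later entries to the layer, match $f(x)$ with $f(x)+F_\pi(x+\sigma)$.
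3. Suppose the walk first enters link 0 from line $i$. Complete the prefix read at level 1 to a row $t$ by setting $t_1=\sigma+i$. In the row tree, follow the automorphism
$$(\alpha,s)\mapsto(\alpha,s+\operatorname{val}z_{t\alpha}),\qquad(\alpha,f)\mapsto(\alpha,f+F_{t\alpha}).$$
Extend it to the stems so as to preserve $t$-values. This is possible unless $(t,\alpha)=(t^\circ,\alpha^\circ)$, by (2) and because every nonzero entry gives two stems of each sign. In the exceptional case, extend it arbitrarily.
4. At the first step to a port, and at all later steps, preserve $t$-signatures using Lemma B.4.

Only walks that end in a pulse layer can contribute to the cost.

**Walks that visit layer 0.** Let $\omega$ be the color sequence of such a walk from its last visit to layer 0 onward. Suppose the walk ends at height $\tau'$ in the pulse layer of $t$. The pair $(\omega,\tau')$ determines the height $\tau$ of that last visit. By (4) and Lemma B.3, all walks with this pair together cost at most
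$$P(T-\tau)\,\lambda^{\tau-\tau'}w(\omega)\,\Gamma_{\ell^*+\langle t\rangle}\cdot2\lambda^{\langle t\rangle}\le2\Lambda_0\lambda^{1-\tau'}w(\omega).\tag{6}$$

Let $i_j$ be the line from which $\omega$ first enters link $j-1$. Let $S_j$ be the total time that $\omega$ spends in the registers of level $j$. Call the walk *regular* if
$$\tau'\le g,\qquad\operatorname{up}(\omega)\le g,\qquad|S_j-(2p-i_j)L_j|\le L_j/10\quad\text{for all }j.$$

A skeleton with at most $g$ up-steps visits each of the $k$ registers on line $i_j$, and makes at most $2g$ other register visits in level $j$. Given such a skeleton, (1) yields $\mathbb ES_j=(2p-i_j)L_j+O(L_j/p)$. By (5), the condition on $S_j$ fails with probability at most $2e^{-p^2/C}$. Now sum (6) over $\tau'$ and the $p^h$ pulse layers, using Lemma B.2. The irregular walks cost at most
$$12\Lambda_0p^h\big(\lambda^{-g}+2^{-g}+2he^{-p^2/C}\big)=\Lambda_0N^{-\omega(1)}.$$

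Consider a regular walk. Since it has at most $g$ up-steps, it cannot climb back through a whole link or line. So after entering level $j$ it never returns to a higher level. Its height on first entering the check layer of level $j$ therefore differs from $\langle t\rangle+\sum_{j'\le j}S_{j'}$ by at most $\ell^*+3g$. This height equals
$$\sum_{j'>j}t_{j'}L_{j'}+(2p+t_j-i_j)L_j$$
up to an error of at most $L_j/10+3p\sum_{j'<j}L_{j'}+\ell^*+3g<L_j/2$. Hence rule 2 reads the true prefix $\pi$ of $t$, and $\sigma=t_j-i_j$.

We claim that the offset on link $j$ is $\operatorname{val}z_\pi$. For $j=h$ this is rule 1. If it holds for $j$, then rule 2 can be carried out, because $\operatorname{lc}F_\pi(x+\sigma)=\operatorname{val}z_\pi$. The offset on line $i$ is then $F_\pi(i+\sigma)$. Steps among links, registers and buffers preserve symbols, so returns to the check layer are consistent with rule 2. The walk reaches link $j-1$ with offset
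$$F_\pi(i_j+\sigma)=F_\pi(t_j)=\operatorname{val}z_{\pi t_j}.$$
After that it cannot return to this check layer, and any climb into the lines preserves the offset. This proves the claim.

Rules 3 and 4 therefore use the true row $t$. After reaching a port, the walk cannot reach the first vertex of a stem. By Lemma B.4, its final vertex is matched to one with the same $t$-signature, at zero cost, with one possible exception. The exception requires that $t=t^\circ$, that the first port has row $t^\circ$, and that this port is entered from a cell whose owner has position $\alpha^\circ$.

The sequences $\omega$ that end in the pulse layer of $t^\circ$ have total weight at most 3. Translations of $\mathbb F_p^h$ permute the port and clock colors and preserve $w$ and the layers. So a fraction $p^{-h}$ of this weight has its first port in row $t^\circ$. Among the walks with a given color sequence, the vertex at any fixed step is uniform in its color class, because the graphs between color classes are biregular. So the condition on $\alpha^\circ$ gives a further factor $p^{-H}$. By (6), the exceptional walks cost at most $12\Lambda_0p^{-J}$.

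**Walks that avoid layer 0.** At most $N2^T$ walks stay in layers deeper than $\ell^*$, and each costs at most $2\lambda^{T/2}$. Split any other walk at its first visit to a layer $\ell\le\ell^*$. Let $\omega$ be the color sequence of the second part, with $n$ steps. There are at most $N2^{T-n}$ choices for the first part. By (4), these walks cost at most $2N2^{T-n}\lambda^nw(\omega)$.

By Lemma B.2, all such $\omega$ have total weight at most $3N^2$. Those with more than $p^9$ up-steps have total weight at most $3N^22^{-p^9}$. Any other sequence has at most $3p^9$ register visits, and at most $\ell^*+L_{h+1}+2p^9\le T/4$ steps that change layer. If it has $n>T/2$, it spends time at least $T/4$ in registers. By (1), each visit has mean duration at most $3T/p^{13}$. So by (5) this has probability at most $2^{-p^9}$ given the skeleton.

The walks that avoid layer 0 thus cost at most
$$CN^3\big((4\lambda)^{T/2}+2^{-p^9}\lambda^T\big).$$
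This is $\Lambda_0N^{-\omega(1)}$, since $\Lambda_0\ge\lambda^{T-\ell^*}\ge\lambda^Te^{-p^{8}}$ and $T\ge p^{20}$.

Adding the three contributions and using $p^J\le N^2$ gives $\Delta(X,X')\le13\Lambda_0p^{-J}$. ∎

### B.5 Far pairs

*Proof of Theorem 3.5, part 2.* Now let $z=z^*$ and $X'=X+z$. Every $z_\pi$ with nonempty $\pi$ is a codeword. Put $F_\varnothing(x)=x^{r+1}$.

Let $u\in G(X)$ and $v\in G(X')$ have the same color $c$, in a layer $\ell\ge1$. Let $D_\tau(u,v)$ be the least cost of coupling the walks from $u$ and from $v$, counting only walks with exactly $\tau-1$ steps and no up-step. Set
$$\delta_\tau(u,v)=\lambda^{1-\tau}D_\tau(u,v)\,\Gamma_\ell/\Gamma_{\ell^*}.$$
For $\tau\ge2$ we have
$$\delta_\tau(u,v)=\sum_{c'}w(c,c')\,\min_\phi\ \operatorname*{avg}_{u'}\ \delta_{\tau-1}(u',\phi(u')).\tag{7}$$
Here $c'$ ranges over the colors in layers $\ell$ and $\ell+1$ with $q(c,c')>0$, and $\phi$ ranges over bijections between the neighbors of color $c'$.

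**One row.** Fix $t$. In this part of the proof, a pair in layer $\ell$ is evaluated at height $\langle t\rangle+1+\ell^*-\ell$.

Corresponding vertices of the clocks $(j,t_j,1)$ and $(j,t_j,-1)$ have $\delta=2$, from the pulse layer of $t$ up to layer $\ell^*$. So ports of row $t$ with different vectors $b$ have $\delta\ge2/h$. If two cells have different $t$-values, any bijection between their neighboring ports of row $t$ changes $b$ in at least half of the pairs. Such cells, and the stems above them, have $\delta\ge p^{-h}/h$.

Call symbol vertices $(\alpha,s)\in G(X)$ and $(\alpha',s')\in G(X')$ in the same layer *discordant* if
$$\operatorname{tag}\alpha\ne\operatorname{tag}\alpha',\qquad\text{or}\qquad\alpha=\alpha'\ \text{ and }\ s'-s\ne\operatorname{val}z_{t\alpha}.$$
By (2), discordant inputs have different numbers of stems with nonzero $t$-value. So they have $\delta\ge p^{-h}/(12hp^4)$.

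Take a discordant pair higher in the row tree. Take any polynomial vertices $f,f'$ directly below its two members, and any bijection between the $p$ lower neighbors of $f$ and those of $f'$. We show that at least $3p/4$ of the matched pairs are discordant.

- If the tags differ, the two sets of tags below are graphs of distinct affine functions, and they share at most one point.
- If $\alpha=\alpha'$, then matching $\alpha x$ with $\alpha x'$ for $x\ne x'$ gives different tags. Matching $\alpha x$ with itself gives a discordant pair unless $(f'-f-F_{t\alpha})(x)=0$. This polynomial has degree exactly $r$, so it has at most $p/4$ roots.

By (7), each of the $H$ stages retains at least $3/4$ of the lower bound. Hence every pair in the first layer of link 0 whose offset is not $\operatorname{val}z_t$ satisfies
$$\delta_{\langle t\rangle+n_0}\ge m_0,\qquad\text{where }m_0=p^{-h}e^{-CH},\tag{8}$$
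and $1\le n_0\le\ell^*$ does not depend on $t$.

**Combining the rows.** We claim that there is an absolute constant $c_0>0$ with the following property. For $0\le j\le h$ there is a function $\varphi_j\ge0$ on $\mathbb Z$, supported in $[1,L_{j+1}/4)$ and of sum at least $(c_0p)^jm_0$, such that
$$\delta_\tau(u,v)\ge\varphi_j(\tau-\langle\pi\rangle)\tag{9}$$
for every $\tau\ge1$, every $\pi=(t_h,\dots,t_{j+1})$, and every pair in the first layer of link $j$ whose offset is not $\operatorname{val}z_\pi$. For $j=h$ there is no condition on the offset.

The case $j=0$ is (8). Let $j\ge1$. In (7), passing from the first register of line $i$ to link $j-1$ preserves the offset and takes $k+S$ steps. Here $S$ is a sum of $k$ independent geometric variables with parameter $\theta=d_{j,i}/\lambda$.

Let $n=(2p-i)L_j+x$ with $0\le x<L_j/p$. Then $|(n-1)\theta-(k-1)|\le2\sqrt k$, so Stirling's formula and (1) give
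$$\Pr(S=n)=\theta\,\Pr\big(\mathrm{Bin}(n-1,\theta)=k-1\big)\ge\frac{\theta}{C\sqrt k}\ge\frac{10c_0\,p}{L_j}$$
for a suitable $c_0$.

Let $\varphi'$ be the convolution of $\varphi_{j-1}$ with $(10c_0p/L_j)\mathbf 1_{[0,L_j/p)}$. It is supported in $[1,L_j/2)$, and its sum is $10c_0$ times that of $\varphi_{j-1}$. For any digit $t_j$, a pair in the first register of line $i$ whose offset is not $F_\pi(t_j)$ satisfies
$$\delta_\tau\ge\varphi'\big(\tau-k-\langle\pi\rangle-(2p+t_j-i)L_j\big).$$

A pair as in the claim reaches the check layer after $g+1$ steps, with some polynomials $f,f'$. Fix an integer $0\le\sigma\le p/2$. The polynomial $f'(x)-f(x)-F_\pi(x+\sigma)$ has degree exactly $r$ if $j<h$, and degree $r+1$ if $j=h$. At least $p/2$ lines satisfy $i+\sigma<p$. So at least $p/2-r-1\ge p/5$ of them have an offset different from $F_\pi(i+\sigma)$. Each line has weight $1/p$ in (7). Taking $t_j=i+\sigma$ on these lines, we obtain
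$$\delta_\tau(u,v)\ge\tfrac15\,\varphi'\big(\tau-\langle\pi\rangle-k-g-2-(2p+\sigma)L_j\big).$$
For different $\sigma$ the right-hand sides have disjoint supports. Hence (9) holds with
$$\varphi_j(x)=\tfrac15\sum_{0\le\sigma\le p/2}\varphi'\big(x-k-g-2-(2p+\sigma)L_j\big).$$
This function is supported in $[1,3pL_j)$, and its sum is at least $c_0p$ times that of $\varphi_{j-1}$. The claim follows.

**Summing over heights.** Take any coupling. For each of the $P(T-\tau)$ walks of height $\tau$ that end in layer 0, consider its $p$ extensions to layer 1, and their continuations to height 1 without up-steps. These sets of walks are disjoint, because each member determines its last visit to layer 0. Using $\Gamma_1=p/\lambda$, inequality (9) for $j=h$, and Lemma B.3, we conclude that
$$\Delta(X,X')\ge\sum_\tau P(T-\tau)\,\lambda^{\tau-1}\Gamma_{\ell^*}\,\varphi_h(\tau-1)\ge\frac{\Lambda_0}2(c_0p)^hm_0\ge\Lambda_0e^{-CH}.\qquad∎$$
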